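\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[capitalize,nameinlink,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\renewcommand{\vec}{\mathbf}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\textup{\textsf{err}}}
\newcommand{\res}{\textup{\textsf{res}}}
\newcommand{\est}{\textup{\textsf{est}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}

\title{The matrix-vector complexity of a posteriori error estimation for matrix function approximation}
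\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of estimating the error of a given approximation to $f(\vec H)\vec V$, in the worst case over real symmetric $\vec H$ of any dimension with spectrum in a known finite union of intervals.
For the square root, inverse square root, logarithm and related Stieltjes functions on a positive interval, and for the sign function on two symmetric intervals, we find the sharp high-accuracy asymptotics over all adaptive randomized algorithms.
Whatever the block size, checking the error to within a moderate factor takes an explicit fraction of the matrix-vector products needed to compute one column, and this fraction tends to $1/\pi$ as the condition number grows.
For general continuous $f$ we reduce the question to a moment problem, and show that only rational functions can be checked at a cost independent of the accuracy.
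\end{abstract}

\section{Introduction}

An approximate solution of a linear system is easy to check.
One matrix-vector product gives the residual, and the residual determines the error up to the condition number, however small the error is and however the solution was obtained.
No such tool is available for a general $f(\vec H)\vec v$, where $f$ is a scalar function and $\vec H$ is an $n\times n$ symmetric matrix.
A posteriori bounds are instead assembled from the internal quantities of the method which produced the approximation \cite{FS16,CGMM22,survey}.

In particular, Xu and Chen \cite{XC22} bound the error of the block-Lanczos approximation to $f(\vec H)\vec V$, where $\vec V$ is $n\times b$, by a contour integral times the error of one linear system.
Their bound is one-sided, depends on a shift and a contour, and loosens in their experiments as $b$ grows.
It is therefore natural to ask what it costs to actually know the error.
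Is there a cheap substitute for the residual, or must one in effect compute $f(\vec H)\vec V$ again?

In this paper, we answer this question in the worst case over matrices with spectrum in a given set.
Suppose the spectrum lies in $[\ell^2,1]$ and $f$ is $\sqrt x$, $1/\sqrt x$, $\log x$, or any function in \cref{def:stieltjes}.
As $\eps\to0$, the least numbers of products needed to compute one column to accuracy $\eps$, and to tell an error of $\eps$ from an error of $20\eps$ in a whole block, are asymptotic to
\[
\frac{\log(1/\eps)}{2\artanh\ell}
\qquad\text{and}\qquad
\frac{\log(1/\eps)}{4\ell K(\ell)}
\]
respectively, where $K$ is the complete elliptic integral.
The first expression is the classical degree of polynomial approximation, and the second is our main result.
Their ratio lies between $2$ and $\pi$, and tends to $\pi$ as $\ell\to0$.
The lower bound holds for all adaptive randomized algorithms.
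The upper bound comes from a new residual, which also gives a two-sided stopping criterion whose accuracy and number of products do not depend on $b$.

\subsection{Notation}

Matrices and vectors are real and written in bold, $\Lambda(\vec H)$ is the spectrum of $\vec H$, and $\|\cdot\|_\F$ is the Frobenius norm.
Throughout, $S\subset\R$ is a finite union of compact intervals of positive length, $f:S\to\R$ is continuous, and $\|f\|_S=\max_S|f|$.
For $0<\ell<1$,
\[
K=K(\ell):=\int_0^1\frac{\d u}{\sqrt{(1-u^2)(1-\ell^2u^2)}}.
\]

\begin{definition}\label{def:stieltjes}
A function on $S=[\ell^2,1]$ is of \emph{Stieltjes type} if $f=p_0+p_1\phi$, where $p_0,p_1$ are polynomials, $p_1$ has no zero in $S$, and
\[
\phi(x)=\int_{[0,\infty)}\frac{\d\nu(t)}{x+t}
\]
for a positive measure $\nu$ with $\int(1+t)^{-1}\d\nu<\infty$ whose density is positive almost everywhere.
\end{definition}

This includes $x^\alpha=x^{\lceil\alpha\rceil}x^{\alpha-\lceil\alpha\rceil}$ for non-integer $\alpha>-1$.
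It also includes $\log x=\log a+(x-a)\int_0^\infty(a+t)^{-1}(x+t)^{-1}\d t$, where $0<a<\ell^2$.

\subsection{Testing a matrix function approximation}

An \emph{instance} consists of a symmetric $\vec H$ with $\Lambda(\vec H)\subseteq S$ and blocks $\vec V,\vec X\in\R^{n\times b}$ with $\|\vec V\|_\F\le1$.
Its error is
\[
\err(\vec X):=\|f(\vec H)\vec V-\vec X\|_\F.
\]
An algorithm knows $f$, $S$, $\vec V$ and $\vec X$, and accesses $\vec H$ through \emph{products} $\vec y\mapsto\vec H\vec y$.
These are grouped into \emph{loads}, each of which multiplies $\vec H$ by a block of vectors, as one block-Lanczos iteration does.
The vectors may depend in any measurable way on earlier loads and on random choices.
Arithmetic is exact.

\begin{definition}\label{def:test}
Let $0<\eps<\delta$.
An \emph{$(\eps,\delta)$-test} is an algorithm which, on every instance of every dimension $n$ and with probability at least $2/3$, accepts if $\err(\vec X)\le\eps$ and rejects if $\err(\vec X)>\delta$.
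It uses at most $m$ products and $r$ loads, where $m$ and $r$ are finite and independent of $n$.
\end{definition}

Any a posteriori bound which overestimates the error by at most a factor $C$ gives an $(\eps,C\eps)$-test.

We will compare the cost of testing with $D(\eps)$, the least degree of a polynomial $p$ with $\|f-p\|_S\le\eps$.
This is exactly the number of products, or of loads, needed to compute $f(\vec H)\vec v$ to accuracy $\eps$ for $\|\vec v\|_2\le1$.
For $f$ of Stieltjes type,
\begin{equation}\label{eqn:compute}
D(\eps)=(1+o(1))\frac{\log(1/\eps)}{2\artanh\ell},
\end{equation}
and for $\sign(x)$ on $[-1,-\ell]\cup[\ell,1]$ it is twice this.
These facts are proved in \cref{sec:appendix}.

\subsection{Past work and existing error bounds}

The bounds of \cite{FS16,CGMM22,XC22}, and the block rational Krylov bounds of \cite{MR25}, use the Krylov decomposition from which $\vec X$ was built.
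Similarly, the residual of \cite{BGH13} for the exponential uses an approximate trajectory and not just its endpoint.
Such bounds need no further products.
This does not conflict with our lower bounds, which concern algorithms that are handed only $\vec V$ and $\vec X$.
Functional identities are used in \cite{DH16} to test algorithms for the full matrix $f(\vec H)$.
Checking a computation against random vectors goes back to Freivalds \cite{Fre79}, and was developed into error estimators in \cite{CP03,SZP19}.
Applied directly, it requires $f(\vec H)\vec g$ for a random $\vec g$, at a cost of about $D(\eps)$ products.

Matrix-vector lower bounds for \emph{computing} are classical for deterministic algorithms \cite{NY83}.
For randomized algorithms, Chewi et al.\ \cite{CDLLN24} introduced a reduction to block-Krylov methods combined with moment matching.
Derezi\'nski, Epperly and Meyer \cite{DEM26} used it to show that inapproximability at degree $t$ forces $\lfloor t/2\rfloor$ products for spectral sums; see \cite{CEMMU26} for subsequent work on linear systems.
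We use the same kind of reduction.
To avoid losing a constant factor, we add an algebraic bound on what an adaptive algorithm can observe (\cref{thm:minors}).
We are not aware of earlier lower bounds for checking $f(\vec H)\vec V$.

Our analysis leads to rational approximation with a denominator bounded above and below.
Existence and computation of such approximants are studied in \cite{KT81,SPSU21}, but we have not found their rate of convergence for our functions in the literature.
The use of positivity and harmonic measure for Stieltjes functions follows Gonchar's work on the unconstrained problem \cite{Gon78}.
The discretization of potentials in \cref{thm:flat} is a standard device \cite{ST97}.

\section{Analysis}

Our main result gives the cost of error estimation with its sharp constant.

\begin{theorem}\label{thm:main}
Fix $\ell\in(0,1)$ and let $f$ be of Stieltjes type on $S=[\ell^2,1]$.
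Let $C=C(\eps)\ge20$ satisfy $\log C=o(\log(1/\eps))$, and set
\[
L:=\frac{\log(1/\eps)}{4\ell K(\ell)}.
\]
As $\eps\to0$, uniformly in the block size $b$, the least cost of an $(\eps,C\eps)$-test is
\begin{enumerate}
\item[(i)] $(1+o(1))L$ products, among randomized tests;
\item[(ii)] $(1+o(1))L/2$ loads, among randomized tests;
\item[(iii)] $(1+o(1))L$ loads, among deterministic tests.
\end{enumerate}
If $b=1$, one test attains both (i) and (ii), and a deterministic test attains both (i) and (iii).
For $\sign(x)$ on $[-1,-\ell]\cup[\ell,1]$, the same statements hold with $2L$ in place of $L$.
\end{theorem}

By \eqref{eqn:compute}, the ratio of the products needed for computing one column to those needed for checking tends to
\begin{equation}\label{eqn:ratio}
\chi(\ell):=\frac{2\ell K(\ell)}{\artanh\ell}
=\frac{\sum_{j\ge0}\pi\binom{2j}{j}^2 16^{-j}\ell^{2j}}{\sum_{j\ge0}(2j+1)^{-1}\ell^{2j}}.
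\end{equation}
By Wallis' product, the ratio of the $j$-th coefficients decreases from $\pi$ to $2$.
Hence $2<\chi(\ell)<\pi$, and $\chi(\ell)\to\pi$ as $\ell\to0$.

The upper bounds come from the following approximation theorem.

\begin{theorem}\label{thm:residual}
Let $f$ be of Stieltjes type on $S=[\ell^2,1]$ and let $0<\gamma<4\ell K(\ell)$.
There is $c>0$ such that, for all large $k$, there are polynomials $p,q$ of degree at most $k$ with
\[
\|q-1\|_S\le e^{-ck},\qquad \|qf-p\|_S\le e^{-\gamma k}.
\]
\end{theorem}

Given $p$ and $q$, we define the residual $\res(\vec X):=q(\vec H)\vec X-p(\vec H)\vec V$.
It equals $q(\vec H)(\vec X-f(\vec H)\vec V)+(qf-p)(\vec H)\vec V$, so
\begin{equation}\label{eqn:res}
\|q-1\|_S\le\eta,\quad\|qf-p\|_S\le\eta\eps
\quad\Longrightarrow\quad
\big|\|\res(\vec X)\|_\F-\err(\vec X)\big|\le\eta\,(\err(\vec X)+\eps).
\end{equation}

The lower bounds come from a statement valid for every $f$.
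By a \emph{matrix measure} we mean a finitely supported measure $\mu$ on $S$ whose atoms are $2\times2$ positive semidefinite matrices.
Its moment of order $i$ is $\int x^i\d\mu$, and we set
\[
\vec a(x):=(f(x),-1)^\T,\qquad \err(\mu)^2:=\int\vec a^\T\,\d\mu\,\vec a.
\]
An instance defines a matrix measure with $\mu_{11}(S)\le1$ and $\err(\mu)=\err(\vec X)$.
Its atom at $\lambda$ is the Gram matrix, in the Frobenius inner product, of the projections of $\vec V$ and $\vec X$ onto the eigenspace of $\lambda$.
Conversely, any matrix measure with $\mu_{11}(S)\le1$ and atoms $\mu_j$ at $\lambda_j$ arises with $b=1$: take $\vec H=\bigoplus_j\lambda_j\vec I_2$ and stack the matrices $\mu_j^{1/2}$ to form $[\vec v,\vec x]$.
Appending zero columns gives any $b$.

\begin{definition}
We write $d(\eps,\delta)$ for the least $k$ such that no two matrix measures with $\mu_{11}(S)\le1$, $\err(\mu)\le\eps$ and $\err(\mu')>\delta$ have the same moments of orders $0,\ldots,2k$.
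\end{definition}

This number is finite by the Weierstrass theorem, and it does not depend on $b$.

\begin{theorem}\label{thm:moments}
Let $f$ be continuous on $S$, let $b\ge1$, and let $d=d(\eps,\delta)$.
\begin{enumerate}
\item[(a)] Every randomized $(\eps,\delta)$-test uses at least $d$ products and at least $d/2$ loads.
\item[(b)] For every $\delta'>\delta$, there is a randomized $(\eps,\delta')$-test with $\lceil d/2\rceil$ loads.
\item[(c)] The least number of loads of a deterministic $(\eps,\delta)$-test is exactly $d$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{thm:rational}
Let $f$ be continuous on $S$.
Suppose there is an $r$ such that, for every $\delta>0$, some $\eps\in(0,\delta)$ admits an $(\eps,\delta)$-test with $r$ loads.
Then $f$ is the restriction of a rational function.
\end{corollary}

The converse is clear, since $f=p/q$ has the exact residual $q(\vec H)\vec X-p(\vec H)\vec V$.
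We prove \cref{thm:moments} first, then \cref{thm:rational} and \cref{thm:residual}, and finally \cref{thm:main}.

\subsection{What matrix-vector products reveal}

We begin with two auxiliary results.
The first is a variant of the reduction in \cite{CDLLN24} which preserves both $m$ and $r$; its proof is in \cref{sec:appendix}.

\begin{lemma}\label{thm:simulate}
Consider an algorithm with $m$ products and $r$ loads, run on $\vec H=\vec U\vec H_0\vec U^\T$ and $[\vec v,\vec x]=\vec U\vec W$, where $\vec U$ is Haar orthogonal.
Let $\vec G\in\R^{n\times m}$ be a nonzero multiple of a standard Gaussian matrix.
The algorithm has the same acceptance probability as a \emph{simulator}, not depending on $(\vec H_0,\vec W)$, which starts with the columns of $\vec Y=[\vec W,\vec G]$, applies $\vec H_0$ to at most $m$ linear combinations of the vectors it holds, in $r$ loads, and sees only the inner products of the vectors it holds.
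\end{lemma}

Represent a vector $\sum_i\vec H_0^i\vec Y\vec c_i$ by the vector polynomial $\sum_i\vec c_ix^i$.
The vectors held by the simulator are then the columns of a matrix polynomial
\begin{equation}\label{eqn:chain}
\vec P(x)=[\vec I,\,x\vec z_1(x),\ldots,x\vec z_m(x)]
\end{equation}
of degree at most $r$, where each $\vec z_t$ is a linear combination of the columns preceding $x\vec z_t$.
Let $\vec M_i=\vec Y^\T\vec H_0^i\vec Y$.
Any linear combination of the observed inner products has the form
\[
\langle\vec\Phi,\vec M\rangle:=\sum_{i=0}^{2r}\tr(\vec\Phi_i\vec M_i),
\qquad
\vec\Phi(x)=\sum_i\vec\Phi_ix^i=\vec P(x)\vec\Theta\vec P(x)^\T,
\]
with $\vec\Theta$ constant and symmetric.
We call $\vec\Phi$ \emph{admissible} if it has this form for some $\vec P$ as in \eqref{eqn:chain}.

\begin{lemma}\label{thm:minors}
Every $2\times2$ minor of an admissible $\vec\Phi$ has degree at most $2m$.
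\end{lemma}

\begin{proof}
The matrix $\vec Z=[\vec z_1,\ldots,\vec z_m]$ satisfies $\vec Z=\vec A+x\vec Z\vec N$ with $\vec A,\vec N$ constant and $\vec N$ strictly upper triangular.
Thus $\vec Z=\vec A(\vec I-x\vec N)^{-1}$, and every $2\times2$ submatrix of $\vec P$ has the form $\vec D+x\vec A'(\vec I-x\vec N)^{-1}\vec B$ with $\vec A',\vec B,\vec D$ constant.
Since $\det(\vec I-x\vec N)=1$, its determinant is
\[
\det\begin{bmatrix}\vec I-x\vec N&\vec B\\-x\vec A'&\vec D\end{bmatrix}.
\]
Only the first $m$ columns involve $x$, so the degree is at most $m$.
Now apply the Cauchy--Binet formula to $\vec P\vec\Theta\vec P^\T$.
\end{proof}

The point is that $\vec\Phi$ cannot have an off-diagonal entry of degree above $m$ while its diagonal vanishes.
Noise in the diagonal blocks of the $\vec M_i$ will therefore hide the high-order moments between $\vec W$ and $\vec G$.

\begin{proof}[Proof of \cref{thm:moments}(a)]
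We may assume $b=1$ and $r\le m$.
Suppose $k:=\min\{m,2r\}<d$.
Then there are $\mu,\mu'$ with equal moments through order $2k$ and with $\mu_{11}(S)\le1$, $\err(\mu)\le\eps$, $\err(\mu')>\delta$.
Scale both down slightly, and then add to both a small multiple of $\vec I_2$ at each of $J>2r$ points $\lambda_1,\ldots,\lambda_J\in S$ which include both supports.
All atoms $\mu_j,\mu_j'$ are now positive definite, and the three inequalities are strict.

\emph{Step 1: random instances.}
Let $\vec\Xi_0,\ldots,\vec\Xi_{2r}$ be symmetric $2\times2$ matrices whose free entries are independent Gaussians with mean zero and variance $\tau^2$.
Since $J>2r$, there is a perturbation of the atoms, linear in the $\vec\Xi_i$, which adds $\vec\Xi_i$ to the moment of order $i$ for each $i\le2r$.
Call the perturbed atoms $\hat\mu_j$.
With probability tending to one as $\tau\to0$, they are positive definite and the strict inequalities persist.
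In the remaining event we do not perturb.

Let $\vec H_0=\bigoplus_j\lambda_j\vec I_N$, and let the $j$-th block of $\vec W$ be $\hat\mu_j^{1/2}$ followed by $N-2$ zero rows.
After a Haar rotation, this is an instance which the test accepts with probability at least $2/3$.
The same construction with $\mu'$ gives one which it accepts with probability at most $1/3$.
We show that the simulator of \cref{thm:simulate} cannot tell them apart.

\emph{Step 2: a Gaussian model.}
Take $\vec G$ to be $N^{-1/4}$ times a standard Gaussian matrix.
Outside the exceptional event, the symmetric matrix $\vec M_i$ is
\[
\vec M_i=\begin{bmatrix}
\int x^i\d\mu+\vec\Xi_i&N^{-1/4}\sum_j\lambda_j^i\hat\mu_j^{1/2}\vec\Gamma_j\\[2pt]
\ast&N^{-1/2}\sum_j\lambda_j^i(\vec\Gamma_j^\T\vec\Gamma_j+\vec S_j)
\end{bmatrix},
\]
where the $\vec\Gamma_j$ are $2\times m$ standard Gaussian, the $\vec S_j$ are $m\times m$ Wishart with $N-2$ degrees of freedom, and all are independent.
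For fixed $m$, the matrix $N^{-1/2}(\vec S_j-N\vec I)$ converges in total variation to a GOE matrix as $N\to\infty$ \cite{BDER16}.
For fixed $\vec\Gamma_j$, adding $N^{-1/2}\vec\Gamma_j^\T\vec\Gamma_j$ does not affect this.
We may therefore replace $N^{-1/2}(\vec\Gamma_j^\T\vec\Gamma_j+\vec S_j)$ by $N^{1/2}\vec I$ plus an independent GOE matrix, with a total variation error tending to zero as $N\to\infty$.
Next we replace $\hat\mu_j^{1/2}\vec\Gamma_j$ by $\mu_j^{1/2}\vec\Gamma_j$ and ignore the exceptional event.
As $\mu_j$ is positive definite, this error tends to zero as $\tau\to0$, uniformly in $N$.
Fix $\tau$ so that it is below $1/10$ for both $\mu$ and $\mu'$.

Now $(\vec M_0,\ldots,\vec M_{2r})$ is Gaussian.
Its mean is the same for $\mu$ and $\mu'$, because $r\le k$.
Let $\vec\Phi^{\rm d}$ denote the two diagonal blocks of $\vec\Phi$ and $\vec\Phi^{\rm o}$ its upper right $2\times m$ block.
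The variance of $\langle\vec\Phi,\vec M\rangle$ is
\[
v_\mu(\vec\Phi)=Q(\vec\Phi^{\rm d})+N^{-1/2}Q_\mu(\vec\Phi^{\rm o}),
\qquad
Q_\mu(\vec\Phi^{\rm o})=4\int\tr\big((\vec\Phi^{\rm o})^\T\,\d\mu\,\vec\Phi^{\rm o}\big),
\]
where $Q$ depends on neither $N$ nor $\mu$.
Since $J>2r$, the quadratic forms $Q$ and $Q_\mu$ are positive definite on polynomials of degree at most $2r$.

\emph{Step 3: the variances agree.}
We claim that
\begin{equation}\label{eqn:variance}
\sup_{\vec\Phi\ne\vec 0\text{ admissible}}\left|\frac{v_{\mu'}(\vec\Phi)}{v_\mu(\vec\Phi)}-1\right|\to0
\qquad(N\to\infty).
\end{equation}
If not, there are $\eta>0$ and, along a sequence of $N$, admissible $\vec\Phi_N$ of unit coefficient norm with
\[
\eta N^{1/2}Q(\vec\Phi_N^{\rm d})+\eta\,Q_\mu(\vec\Phi_N^{\rm o})\le|Q_{\mu'}(\vec\Phi_N^{\rm o})-Q_\mu(\vec\Phi_N^{\rm o})|.
\]
The right side is bounded.
So a limit point $\vec\Phi$ has $\vec\Phi^{\rm d}=\vec0$, $\vec\Phi^{\rm o}\ne\vec0$ and $Q_{\mu'}(\vec\Phi^{\rm o})\ne Q_\mu(\vec\Phi^{\rm o})$.
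The conclusion of \cref{thm:minors} passes to the limit, and the square of each entry of $\vec\Phi^{\rm o}$ is minus a principal $2\times2$ minor of $\vec\Phi$.
Hence $\deg\vec\Phi^{\rm o}\le\min\{m,2r\}=k$.
But then $Q_\mu(\vec\Phi^{\rm o})$ involves only moments through order $2k$, a contradiction.

\emph{Step 4: adaptivity.}
Fix the simulator's own random choices, and let it stop and reject if the Gaussian data do not allow it to proceed.
List its observations one at a time, discard linearly dependent ones, and orthonormalize the rest with respect to $v_\mu$.
Let $\vec y$ be the vector of the resulting centered observations; its length is bounded independently of $N$.
Under $\mu$, each entry of $\vec y$ is standard normal given the previous ones.
In both models, the conditional law of an observation given the past is the same as if the functionals had been fixed in advance.
The likelihood ratio of $\mu'$ to $\mu$ is therefore
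\[
(\det\vec\Sigma)^{-1/2}\exp\big(\tfrac12\vec y^\T(\vec I-\vec\Sigma^{-1})\vec y\big),
\]
where $\vec\Sigma$ is the Gram matrix of the chosen functionals with respect to $v_{\mu'}$.
Their linear combinations are admissible, so $\vec\Sigma\to\vec I$ uniformly by \eqref{eqn:variance}.
The likelihood ratio thus tends to one in probability, uniformly over simulators, and the total variation distance between the two transcripts tends to zero.
The two acceptance probabilities in Step 1 then differ by at most $1/5+o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of \cref{thm:moments}(b) and (c)]
With $d$ loads of $[\vec V,\vec X]$ we obtain the moments of the instance through order $2d$.
Accept if some matrix measure with these moments has error at most $\eps$.
By the definition of $d$, this is a deterministic test.
That $d$ loads are needed follows from the classical resisting oracle, which we recall in \cref{sec:appendix}.

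For (b), reject at once if $\|\vec X\|_\F>\|f\|_S+\eps$.
The remaining matrix measures have bounded mass.
By Carath\'eodory's theorem, the moment sequences through order $2d$ of those with error at most $\eps$, and of those with error at least $\delta'$, form two compact sets.
These sets are disjoint, so it suffices to estimate the moments to a fixed accuracy.
Let $\vec G$ be $n\times s$ standard Gaussian and $\vec W=[\vec V,\vec X]$.
With $\lceil d/2\rceil$ loads of $[\vec W,\vec G]$ we obtain $\vec G^\T\vec H^i\vec W$ for all $i\le d$.
Then $s^{-1}(\vec G^\T\vec H^i\vec W)^\T(\vec G^\T\vec H^j\vec W)$ has mean $\vec W^\T\vec H^{i+j}\vec W$ and variance $O(1/s)$, uniformly in $n$.
Take $s$ large.
\end{proof}

\subsection{From moments to polynomials}

\begin{lemma}\label{thm:dual}
Let $\vec u=(1,f)^\T$.
There is a symmetric $2\times2$ matrix polynomial $\vec R$ of degree at most $2d(\eps,\delta)$ such that, on $S$,
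\[
\vec R\succeq\vec0,\qquad 1\le R_{22}\le2\delta^2/\eps^2,\qquad \vec u^\T\vec R\vec u\le2\delta^2.
\]
\end{lemma}

\begin{proof}
Let $\vec B=\operatorname{diag}(1,0)+\eps^{-2}\vec a\vec a^\T$, which is positive definite on $S$.
To a pair of matrix measures with $\tr\mu(S)+\tr\mu'(S)=1$, associate the point $(y,t)$, where $y$ lists the moments of $\mu'-\mu$ through order $2d$ and
\[
t=\err(\mu')^2-2\delta^2\int\tr(\vec B\,\d\mu).
\]
These points form a compact convex set, being the convex hull of the points given by a single rank-one atom.
If $y=0$, then $\mu\ne0$ and we can rescale the pair so that $\int\tr(\vec B\,\d\mu)=1$.
Then $\mu_{11}(S)\le1$ and $\err(\mu)\le\eps$, so $\err(\mu')\le\delta$ and $t<0$.

The set thus misses the ray $\{y=0,\ t\ge0\}$.
Hence some functional $\theta t-\sum_i\tr(\vec R_iy_i)$ with $\theta\ge0$ is negative on it.
Evaluating at single atoms gives $\theta\vec a\vec a^\T\prec\vec R\prec2\theta\delta^2\vec B$ on $S$, where $\vec R=\sum_i\vec R_ix^i$.
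This forces $\theta>0$.
Divide by $\theta$ and use $\vec a^\T\vec u=0$.
\end{proof}

\begin{proof}[Proof of \cref{thm:rational}]
By \cref{thm:moments}, $d\le2r$.
Since $\vec u^\T\vec R\vec u\ge R_{22}(f+R_{12}/R_{22})^2$, \cref{thm:dual} gives polynomials $p,q$ of degree at most $4r$ with $\|f-p/q\|_S\le\sqrt2\,\delta$.
Normalize $\|q\|_S=1$ and let $\delta\to0$ along a subsequence.
In the limit, $qf=p$ on $S$ with $q\ne0$.
As $f$ is continuous and $S$ has no isolated points, $f$ equals the reduced form of $p/q$.
\end{proof}

\subsection{A residual for Stieltjes functions}

In the rest of this section $S=[\ell^2,1]$, unless stated otherwise.
The map
\[
x(\zeta)=\frac{1+\ell^2}{2}-\frac{1-\ell^2}{4}\,(\zeta+\zeta^{-1})
\]
takes the unit circle to $S$, the punctured disc to $\mathbb C\setminus S$, and $(0,\rho]$ to $(-\infty,0]$, where $\rho=(1-\ell)/(1+\ell)$.
We write $\tilde h(\zeta)=h(x(\zeta))$, and $[h]_j=[h]_{-j}$ for the Fourier coefficients of $\tilde h$ on the circle.
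If $-t=x(\xi)$ with $\xi\in(0,\rho]$, then
\[
\frac1{x(e^{i\theta})+t}=\frac{4\xi}{(1-\ell^2)(1-\xi^2)}\sum_{j\in\mathbb Z}\xi^{|j|}e^{ij\theta}.
\]
Therefore $[\phi]_j=\int\xi^{|j|}\d\sigma(\xi)$ for a finite positive measure $\sigma$ on $(0,\rho]$ whose density is positive almost everywhere.
For a polynomial $q$, it follows that
\begin{equation}\label{eqn:coef}
[q\phi]_j=\sum_i[q]_i[\phi]_{j+i}=\int\xi^j\tilde q(\xi)\,\d\sigma(\xi),\qquad j\ge\deg q.
\end{equation}

Let $g$ be the Green function of $S$, so that $\tilde g(\zeta)=\log(1/|\zeta|)$.
Let $\omega$ be the continuous function on the Riemann sphere which is $0$ on $S$, $1$ on $[-\infty,0]$, and harmonic elsewhere.
By the Schwarz--Christoffel formula, in the upper half plane,
\[
g(z)=\Re\int_z^{\ell^2}\frac{\d t}{\sqrt{(\ell^2-t)(1-t)}},
\qquad
\omega(z)=\frac1{2K}\Re\int_z^{\ell^2}\frac{\d t}{\sqrt{t(\ell^2-t)(1-t)}}.
\]
The substitution $t=\ell^2u^2$ confirms that $\omega(0)=1$.
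Both $\tilde g$ and $\tilde\omega$ vanish on the unit circle and extend harmonically across it, and the radial derivative of $\tilde g$ does not vanish.
Comparing the integrands, we find that, uniformly in $x\in S$,
\begin{equation}\label{eqn:edge}
\frac{\omega(z)}{g(z)}\to\frac1{2K\sqrt x}\qquad(z\to x,\ z\notin S).
\end{equation}
The largest value, $1/(2\ell K)$, is the source of the constant in \cref{thm:main}.

\begin{lemma}\label{thm:flat}
Let $0<\gamma<4\ell K$.
There is $c>0$ such that, for all large $k$, some polynomial $q_0$ of degree at most $k$ satisfies
\[
\|q_0-1\|_S\le e^{-2ck},\qquad |\xi^k\tilde q_0(\xi)|\le e^{-2ck}e^{-\gamma k/2}\quad(0<\xi\le\rho).
\]
\end{lemma}

\begin{proof}
Let $U=g-\gamma\omega/2$.
It vanishes on $S$ and, by \eqref{eqn:edge}, is positive at all other points near $S$.
So it has the sub-mean value property on $S$.
It also has this property on $(-\infty,0]$, where $\omega$ is maximal, and it is harmonic elsewhere.
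Moreover, $U(z)-\frac12\log(1+|z|^2)$ is continuous on the sphere.
By the Riesz representation,
\[
U(z)=c_0+\int\log\frac{|z-t|}{\sqrt{1+t^2}}\,\d\varpi(t)
\]
for a probability measure $\varpi$ on $E=S\cup(-\infty,0]$.
For each $k$ choose $t_1,\ldots,t_k\in E$, so that the empirical measures converge weakly to $\varpi$, and put $\Omega(z)=e^{kc_0}\prod_j(z-t_j)(1+t_j^2)^{-1/2}$.
Then $k^{-1}\log|\Omega|\to U$ locally uniformly off $E$.
Also $k^{-1}\log|\Omega|\le U+o(1)$ uniformly on $\mathbb C$; to see this, subtract $\frac12\log(1+|z|^2)$, truncate the kernel from below, and apply Dini's theorem on the sphere.

Fix a level curve $\Gamma$ of $g$ which separates $S$ from $(-\infty,0]$ and on which $U\ge3c$ for some $c>0$.
Define
\[
q_0(z)=\frac1{2\pi i}\oint_\Gamma\frac{\Omega(t)-\Omega(z)}{\Omega(t)\,(t-z)}\,\d t,
\]
a real polynomial of degree less than $k$.
For $z\in E$ and large $k$, Cauchy's formula gives
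\[
|q_0(z)-\mathbf 1_S(z)|=\left|\frac{\Omega(z)}{2\pi}\oint_\Gamma\frac{\d t}{\Omega(t)(t-z)}\right|\le e^{k(U(z)-2c)}.
\]
Finally, $U=0$ on $S$ and $e^{k\tilde U(\xi)}=\xi^{-k}e^{-\gamma k/2}$ on $(0,\rho]$.
\end{proof}

By \eqref{eqn:coef}, $q_0$ already achieves half of the rate in \cref{thm:residual}.
The positivity of $\sigma$ lets us double the rate with a small correction.

\begin{proof}[Proof of \cref{thm:residual}]
If $(p,q)$ works for $\phi$, then $(p_0q+p_1p,\,q)$ works for $f$, at the price of an additive constant in the degree and a constant factor in the error.
Since $\gamma<4\ell K$ is arbitrary, it suffices to treat $f=\phi$.

Take $q_0$ and $c$ from \cref{thm:flat}, and put $\eta=e^{-ck}$ and $\beta=e^{-\gamma k}$.
For large $k$, we have $\sum_i|[1-q_0]_i|\le\eta$, and $|\xi^k\tilde q_0|\le\eta\sqrt\beta$ on $(0,\rho]$.
Let $q$ minimize
\[
\mathcal J(q)=\sum_{i\in\mathbb Z}[q-1]_i^2+\frac1\beta\int(\xi^k\tilde q)^2\,\d\sigma
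\]
over polynomials of degree at most $k$.
Then $\mathcal J(q)\le\mathcal J(q_0)=O(\eta^2)$, and so $\|q-1\|_S=O(k\eta)$.

For $j\ge0$ let $y_j=\int\xi^{k+j}\tilde q\,\d\sigma$, which equals $[q\phi]_{k+j}$ by \eqref{eqn:coef}.
The sum $Y=\sum_{j\ge0}|y_j|$ is finite because $\rho<1$.
Stationarity of $\mathcal J$ in the direction $\zeta^i+\zeta^{-i}$ gives
\begin{equation}\label{eqn:stationary}
y_{k-i}+y_{k+i}=-2\beta\,[q-1]_i=O(\eta\beta),\qquad1\le i\le k.
\end{equation}
For $j\ge k$, inserting $1=\tilde q_0+(1-\tilde q_0)$ gives
\[
y_j=\int\xi^{j-k}(\xi^k\tilde q_0)(\xi^k\tilde q)\,\d\sigma+\sum_{|i|\le k}[1-q_0]_i\,y_{j+i}.
\]
By the Cauchy--Schwarz inequality and the bound on $\mathcal J(q)$, the integral is $O(\rho^{j-k}\eta^2\beta)$.
Hence $\sum_{j\ge k}|y_j|\le\eta Y+O(\eta^2\beta)$.
Using \eqref{eqn:stationary} for the terms with $j<k$, we get $Y\le2\eta Y+O(k\eta\beta)$, so $Y=O(k\eta\beta)$.
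Let $p$ be the polynomial of degree at most $k$ with $[p]_j=[q\phi]_j$ for $|j|\le k$.
Then $\|q\phi-p\|_S\le2Y\le\beta$ for large $k$.
The theorem follows, with $c/2$ in place of $c$.
\end{proof}

\subsection{Optimality of the residual}

\begin{lemma}\label{thm:lower}
Let $\phi$ be as in \cref{def:stieltjes} and $\vec u=(1,\phi)^\T$.
Suppose that for each small $\eps$ there is a symmetric $2\times2$ matrix polynomial $\vec R$ of degree at most $2k$, $k=k(\eps)$, such that on $S$
\[
\vec R\succeq\vec0,\qquad M^{-1}\le R_{22}\le M,\qquad\vec u^\T\vec R\vec u\le M\eps^2,
\]
where $\log M=o(\log(1/\eps))$.
Then $k\ge(1-o(1))\log(1/\eps)/(4\ell K)$.
\end{lemma}

\begin{proof}
By the matrix Markov--Luk\'acs theorem (see \cite{DS02} and \cref{sec:appendix}), we can write $\vec R=\vec R^++\vec R^-$.
Here both terms have degree at most $2k$ and are positive semidefinite on $S$, while $\vec R^+\succeq\vec0\succeq\vec R^-$ on $(-\infty,0]$.
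On $S$, the Cauchy--Schwarz inequality gives
\[
|R^\pm_{21}+R^\pm_{22}\phi|^2\le R^\pm_{22}\cdot\vec u^\T\vec R^\pm\vec u\le M^2\eps^2.
\]
Take the Fourier coefficient of index $2k+1$.
Since $R_{22}^\pm$ does not change sign on $(-\infty,0]$, \eqref{eqn:coef} yields $\int\xi^{2k+1}|\tilde R^\pm_{22}|\,\d\sigma\le M\eps$.
Thus the polynomial $h(\zeta)=\zeta^{2k}\tilde R_{22}(\zeta)/M$ satisfies
\[
|h|\le1\text{ on the unit disc},\qquad\int\xi\,|h(\xi)|\,\d\sigma\le2\eps.
\]

Fix $\theta\in(0,1)$.
The subset of $(0,\rho]$ on which $|h|>\eps^\theta$ has measure at most $2\eps^{1-\theta}$ with respect to $\xi\,\d\sigma$.
Harmonic measure of the disc slit along $[0,\rho]$ is absolutely continuous with respect to length, and so, on the slit, with respect to $\xi\,\d\sigma$.
Seen from any fixed point, the harmonic measure of this subset therefore tends to zero.
As $\log|h|$ is subharmonic and nonpositive, for each $z\notin S\cup(-\infty,0]$ we obtain
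\[
\log|R_{22}(z)|\le\log M+2k\,g(z)-\theta\,(\omega(z)-o(1))\log(1/\eps),
\]
where the $o(1)$ term lies in $[0,1]$.
Average over a small circle centered at $\ell^2$, and let $\bar g,\bar\omega$ be the averages of $g,\omega$.
By the sub-mean value property and dominated convergence,
\[
-\log M\le\log R_{22}(\ell^2)\le\log M+2k\bar g-\theta\,(\bar\omega-o(1))\log(1/\eps).
\]
Hence $\liminf k/\log(1/\eps)\ge\theta\bar\omega/(2\bar g)$.
Let $\theta\to1$, shrink the circle, and use \eqref{eqn:edge}.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
\emph{Lower bounds.}
Let $d=d(\eps,C\eps)$ and take $\vec R$ from \cref{thm:dual}.
The matrix $\vec T=\left[\begin{smallmatrix}1&0\\p_0&p_1\end{smallmatrix}\right]$ maps $(1,\phi)^\T$ to $(1,f)^\T$, and $(\vec T^\T\vec R\vec T)_{22}=p_1^2R_{22}$.
So \cref{thm:lower} applies to $\vec T^\T\vec R\vec T$ with $k=d+O(1)$ and $M=O(C^2)$, and gives $d\ge(1-o(1))L$.

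For the sign function take $\vec T=\operatorname{diag}(1,x)$, which maps $(1,1/|x|)^\T$ to $(1,\sign x)^\T$.
The even part of $\vec T^\T\vec R\vec T$ is a polynomial of degree at most $d+1$ in $y=x^2\in[\ell^2,1]$.
\Cref{thm:lower} applies to it with $\phi(y)=y^{-1/2}$ and $k=\lceil(d+1)/2\rceil$, and gives $d\ge(2-o(1))L$.
In both cases the lower bounds now follow from \cref{thm:moments}.

\emph{Upper bounds.}
By \cref{thm:residual}, the hypothesis of \eqref{eqn:res} holds with $\eta=1/10$ for polynomials of degree at most $k=(1+o(1))L$.
For the sign function, take the pair for $1/\sqrt x$ and use $xp(x^2)$ and $q(x^2)$, so that $k=(2+o(1))L$.
Then $\|\res(\vec X)\|_\F\le1.2\eps$ if $\err(\vec X)\le\eps$, and $\|\res(\vec X)\|_\F\ge17.9\eps$ if $\err(\vec X)>20\eps$.
Horner's rule computes $\res(\vec X)$ in $k$ loads of $b$ products, which proves (iii).

For (i), draw a standard Gaussian vector $\vec g$ and accept if $\|\vec g^\T\res(\vec X)\|_2\le2.4\eps$.
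This only requires $\vec H\vec g,\ldots,\vec H^k\vec g$.
For a nonzero residual, $Z=\|\vec g^\T\res(\vec X)\|_2^2/\|\res(\vec X)\|_\F^2$ is a convex combination of independent $\chi^2_1$ variables.
Thus $\mathbb P(Z>4)\le1/4$, and
\[
\mathbb P(Z\le t)\le e^{1/2}\,\mathbb E\,e^{-Z/(2t)}\le e^{1/2}(1+1/t)^{-1/2}<1/4\qquad\text{for }t=(2.4/17.9)^2.
\]
So this is a test.

For (ii), let $j=\lceil k/2\rceil$ and write $q=q_{\rm lo}+x^jq_{\rm hi}$ with $\deg q_{\rm lo}<j$, and likewise for $p$.
Compute $\vec H\vec g,\ldots,\vec H^j\vec g$ and, in the same loads, $q_{\rm hi}(\vec H)\vec X-p_{\rm hi}(\vec H)\vec V$.
These determine $\vec g^\T\res(\vec X)$.
The cost is $j$ loads and $j+b(k-j)$ products, which is $k$ products when $b=1$.
\end{proof}

\section{Examples}

All numbers in this section are values of the formulas above, not the results of experiments.

\subsection{Impact of block size}

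With more random vectors, the test becomes a two-sided error estimate which can be evaluated at every step of an iterative method.

\begin{corollary}\label{thm:stop}
Let $0<\eta\le1$ and let $p,q$ satisfy the hypothesis of \eqref{eqn:res}.
Let $\vec G$ be $n\times s$ standard Gaussian and define
\[
\est(\vec X):=s^{-1/2}\big\|(q(\vec H)\vec G)^\T\vec X-(p(\vec H)\vec G)^\T\vec V\big\|_\F.
\]
For any $\vec X_1,\ldots,\vec X_T$ independent of $\vec G$, with probability at least $1-2Te^{-s\eta^2/4}$,
\[
|\est(\vec X_t)-\err(\vec X_t)|\le3\eta\,(\err(\vec X_t)+\eps),\qquad t=1,\ldots,T.
\]
\end{corollary}

\begin{proof}
We have $\est(\vec X_t)^2=Z\|\res(\vec X_t)\|_\F^2$, where $Z$ is a convex combination of independent $\chi_1^2$ variables with weights at most $1/s$.
By \cite[Lemma 1]{LM00}, $-2\sqrt{u/s}\le Z-1\le2\sqrt{u/s}+2u/s$ with probability at least $1-2e^{-u}$.
For $u=s\eta^2/4$ this gives $|\sqrt Z-1|\le\eta$.
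Now use \eqref{eqn:res} and a union bound.
\end{proof}

The blocks $q(\vec H)\vec G$ and $p(\vec H)\vec G$ are computed once.
For $f$ of Stieltjes type and fixed $\eta$ this takes $(1+o(1))sL$ products, whatever the block size.
Nothing is assumed about how the $\vec X_t$ were obtained, so they may be block-Lanczos iterates computed with deflation or without reorthogonalization.
There is no shift or contour to choose, and the conditions on $p$ and $q$ are linear inequalities in their coefficients.
Unlike the bound of \cite{XC22}, the estimate needs extra products and holds only with high probability.

\subsection{Impact of the condition number}

The ratio \eqref{eqn:ratio} approaches $\pi$ quickly.
For $\kappa=\ell^{-2}$ equal to $2$, $4$ and $100$, it is about $2.97$, $3.07$ and $3.139$.
The square root experiments of \cite{XC22} use $S=[10^{-2},1]$.
On this set, each further decimal digit asymptotically costs $11.5$ products to compute for one column.
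It costs $3.7$ products, or $1.8$ loads, to check for the whole block.

\subsection{Impact of the tolerance ratio}

Some restriction on $C$ is needed in \cref{thm:main}, even to get the right dependence on $\kappa$.
Let $f(x)=\sqrt x$.
Let $F$ be the Chebyshev polynomial of degree $2k+1$ for the interval $[\ell,1]$, and write $F(y)=yq(y^2)-p(y^2)$.
Then $\|qf-p\|_S\le1$, while for $y\in[\ell,1]$,
\[
|q(y^2)|=\frac{|F(y)-F(-y)|}{2y}\ge\frac{|F(-\ell)|-1}{2},
\qquad
|F(-\ell)|=\cosh\Big((2k+1)\operatorname{arcosh}\frac{1+3\ell}{1-\ell}\Big).
\]
Thus $|q|\ge3/\delta$ on $S$ for some $k=O(\kappa^{1/4}\log(2/\delta))$, where $0<\delta<1$.
Accepting when $\|\res(\vec X)\|_\F\le2$ is then an $(\eps,\delta)$-test with $\eps=1/\|q\|_S$.
So if only extremely accurate approximations must be accepted, the cost drops from order $\kappa^{1/2}$ to at most order $\kappa^{1/4}$.

\section{Conclusion and outlook}

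We determined the asymptotic worst-case cost of estimating the error of a given approximation to $f(\vec H)\vec V$, for functions of Stieltjes type and for the sign function.
A residual $q(\vec H)\vec X-p(\vec H)\vec V$ with $q\approx1$ is asymptotically optimal among all adaptive randomized algorithms.
It saves a factor between $2$ and $\pi$ over recomputing one column, and randomization makes the number of products independent of the block size.
For general continuous $f$, the number of loads is governed by a $2\times2$ moment problem, and stays bounded at high accuracy only for rational $f$.

Several questions remain.
Our asymptotics hold for fixed $\ell$, and we have not quantified the dimension of the hard instances.
It would also be useful to know the constant for the exponential, and the full tradeoff between cost and $\delta/\eps$.

\appendix

\section{Proofs of standard results}\label{sec:appendix}

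\begin{proof}[Proof of \cref{thm:simulate}]
We sample $\vec U$ only as it is needed, as in \cite{Lu21}.
At any time $\vec U$ is known on a subspace $\mathcal L$ of the span of the vectors held.
Given the past, it is a uniformly random isometry from $\mathcal L^\perp$ to $(\vec U\mathcal L)^\perp$.

To apply $\vec U$ to a held vector outside $\mathcal L$, send the direction of its component in $\mathcal L^\perp$ to a uniformly random unit vector of $(\vec U\mathcal L)^\perp$.
To apply $\vec U^\T$ to a query outside $\vec U\mathcal L$, send the direction of its component in $(\vec U\mathcal L)^\perp$ to the normalized projection onto $\mathcal L^\perp$ of an unused column of $\vec G$.
This is a uniformly random unit vector of $\mathcal L^\perp$.
In each case $\mathcal L$ is enlarged accordingly, and only inner products of held vectors are needed.

The simulator first gives $\vec U\vec W$ to the algorithm.
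In each load it applies $\vec U^\T$ to all the queries, then $\vec H_0$, and then $\vec U$.
\end{proof}

\begin{proof}[Proof of the lower bound in \cref{thm:moments}(c)]
We follow \cite{NY83}.
If $r<d$, there are instances $(\vec H_1,\vec W_1)$ and $(\vec H_2,\vec W_2)$, where $\vec W_i=[\vec v_i,\vec x_i]$, with errors at most $\eps$ and above $\delta$ and with equal moments through order $2r$.
For $j\le r$, we can thus isometrically identify the spans of $\vec W_i,\ldots,\vec H_i^j\vec W_i$ with one space $\mathcal L_j$, so that $\vec W_1=\vec W_2$ and $\vec H_1=\vec H_2$ on $\mathcal L_{r-1}$.

Fix $\lambda_0\in S$ and a large $n$.
Run the test on $\vec Q\vec W_i$ and $\lambda_0\vec I+\vec Q(\vec H_i-\lambda_0\vec I)\vec Q^\T$, where the isometry $\vec Q$ into $\R^n$ is built as follows.
Define it arbitrarily on $\mathcal L_0$.
After seeing the queries of load $j$, extend it to $\mathcal L_j$, with all new directions orthogonal to all queries so far.
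After load $r$, complete it in the same way for each $i$.
A query $\vec y$ of load $j$ then has $\vec Q^\T\vec y\in\mathcal L_{j-1}$, so its answer is determined at that time and is the same for both $i$.
The test therefore errs on one of the two instances.
\end{proof}

\begin{proof}[The cost of computing, and proof of \eqref{eqn:compute}]
Clearly $D(\eps)$ products suffice.
Suppose $r<D(\eps)$.
By duality there is a signed measure $\sum_j\alpha_j\delta_{\lambda_j}$ on $S$, with $\sum_j|\alpha_j|=1$, which annihilates polynomials of degree at most $r$ and has $E:=\sum_j\alpha_jf(\lambda_j)>\eps$.
Let $\vec H_0=\bigoplus_j\lambda_j\vec I_N$, and let $\vec v_0$ have squared norm $|\alpha_j|$ in block $j$.
Then $\|(f-p)(\vec H_0)\vec v_0\|_2\ge E$ whenever $\deg p\le r$.

Apply the simulation above, with one more column in $\vec G$ for the output $\vec x$.
After $r$ loads, $\vec U^\T\vec x=p(\vec H_0)\vec v_0+\vec y$, where $\deg p\le r$ and $\vec y$ lies in the invariant subspace generated by $\vec G$.
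As $N\to\infty$, the angle between this subspace and the one generated by $\vec v_0$ tends to $\pi/2$ in probability.
So the error exceeds $\eps$ with probability tending to one.

For $f$ of Stieltjes type, \eqref{eqn:coef} gives $[f]_j=\int\xi^j\tilde p_1\,\d\sigma$ for large $j$.
Since $\tilde p_1$ has constant sign just to the left of $\rho$, where $\sigma$ has positive density, $|[f]_j|^{1/j}\to\rho=e^{-2\artanh\ell}$.
The best error at degree $k$ lies between $|[f]_{k+1}|$ and $2\sum_{j>k}|[f]_j|$, which proves \eqref{eqn:compute}.
For the sign function a best approximation has the form $xp(x^2)$, and $|\sign x-xp(x^2)|=|x|\cdot\big||x|^{-1}-p(x^2)\big|$.
\end{proof}

\begin{proof}[Proof of the decomposition used in \cref{thm:lower}]
By the matrix Fej\'er--Riesz theorem, $\tilde{\vec R}(e^{i\theta})=\vec F(\theta)^*\vec F(\theta)$ for a complex matrix trigonometric polynomial $\vec F$ of degree at most $k$.
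Write $\vec F=\vec F_0(x)+\sin\theta\,\vec F_1(x)$, where $x=x(e^{i\theta})$ and $\vec F_0,\vec F_1$ are polynomials of degree at most $k$ and $k-1$.
Averaging over $\pm\theta$ and taking real parts gives
\[
\vec R=\Re(\vec F_0^*\vec F_0)+\sin^2\theta\,\Re(\vec F_1^*\vec F_1).
\]
Since $\sin^2\theta$ is a positive multiple of $(x-\ell^2)(1-x)$, these two terms serve as $\vec R^+$ and $\vec R^-$.
\end{proof}

\end{document}
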